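# Extremal Behavior of Aggregated Data under Arbitrary Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the joint tail of aggregates of a process in a functional max-domain of attraction. For positive linear functionals the extreme value index and the scale may vary arbitrarily in space, provided that the $\ell$-extremal coefficient is allowed to depend on the level. Monotone nonlinear functionals are covered, also in the Gumbel case, under a proportionality condition on the margins. For positive processes we show that this condition is necessary and sufficient for all monotone homogeneous aggregates to lie in a max-domain of attraction. We also determine exactly when the spectral functions may vanish in the tail formula for a spatial average. The results extend the main theorem of Engelke, de Fondeville and Oesting (2019).

## 1 Introduction

Many environmental risks are driven by an aggregate $\ell(X)$ of a spatial process $X$, such as the total rainfall on a catchment or the energy of a wind field. The standard assumption on $X$ is that its normalized pointwise maxima converge to a max-stable process. We ask what this assumption implies for the tail of $\ell(X)$.

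Coles and Tawn (1996) and Ferreira et al. (2012) treated the spatial integral, and Dombry and Ribatet (2015) treated homogeneous functionals of heavy-tailed processes. Engelke et al. (2019) obtained the joint tail of several homogeneous, uniformly continuous functionals and introduced the $\ell$-extremal coefficient. Their main result, Theorem 2 of the arXiv version to which we refer throughout, has four restrictions:

1. The extreme value index $\xi$ is constant in space.
2. The scale factorizes into a function of the location and a function of the level, exactly if $\xi=0$ and asymptotically otherwise.
3. The functionals are linear if $\xi=0$.
4. The spectral functions are strictly positive if $\xi\le0$.

The peaks-over-threshold theory of de Fondeville and Davison (2022) keeps a constant index and an asymptotic factorization. In the Gumbel case it applies nonlinear functionals to a recentered process rather than to $X$.

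Unequal margins have been studied for finite sums. Kortschak and Albrecher (2009) consider non-identically distributed risks, and Mitra and Resnick (2009) consider asymptotically independent ones. Richards and Tawn (2022) treat two generalized Pareto variables with different shapes. Chen et al. (2026) study diversification with heterogeneous tails, including Fréchet risks that are not tail equivalent. Our result for linear functionals overlaps with this work when the index set is finite.

In this paper we prove approximations of the form
$$
t\,\mathrm{pr}\left\{\frac{\ell(X)-\ell(b_t)}{c_t}>x\right\}=\theta_t\,(1+\gamma x)^{-1/\gamma}+o(1),\qquad t\to\infty, \tag{1}
$$
and their multivariate versions. Here $b_t$ is the marginal location function, $\gamma$ is the largest index in the region of aggregation, and $c_t$ and $\theta_t$ are explicit. For positive linear functionals, restrictions 1 and 2 disappear. Restriction 3 is replaced by a condition on the margins, which is weaker than restriction 2 for unbounded margins. Restriction 4 is replaced by a condition that admits, for instance, the extremal-$t$ models.

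Section 3 shows that both replacements are sharp. Theorem 3 classifies the margins for which all monotone homogeneous aggregates stay in a max-domain of attraction. Theorem 4 finds all possible tail constants of a spatial average when the spectral functions have zeros. The proofs are in the appendices.

## 2 Limit results for extremes of aggregated data

### 2.1 Background and notation

Let $S$ be a compact metric space. We write $C(S)$ for the continuous functions on $S$, with supremum norm $\|\cdot\|$, and $C_+(S)$ for the nonnegative ones. Operations on functions are pointwise. For $\gamma\in\mathbb R$ put
$$
h_\gamma(y)=\frac{y^\gamma-1}{\gamma}\quad(y>0),\qquad H_\gamma(x)=(1+\gamma x)_+^{1/\gamma}\in[0,\infty],
$$
with $h_0=\log$ and $H_0=\exp$. Both maps are jointly continuous in $\gamma$ and their argument. For $0<y<\infty$, we have $H_\gamma(x)>y$ if and only if $x>h_\gamma(y)$.

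Let $W$ be a random element of $C_+(S)$ with $EW(s)=1$ for all $s$ and $E\|W\|<\infty$. It is the spectral function of a simple max-stable process $Z$ with exponent measure
$$
\nu(B)=E\int_0^\infty 1\{uW\in B\}\,u^{-2}\,\mathrm du,\qquad B\subset C_+(S)\setminus\{0\}. \tag{2}
$$
Given $\xi,a_t,b_t\in C(S)$ with $a_t>0$, define, for $g\in C(S)$ and strictly positive $f\in C(S)$,
$$
T_tg=\min\left\{t,\;H_\xi\left(\frac{g-b_t}{a_t}\right)\right\},\qquad Q_tf=b_t+a_th_\xi(f).
$$
Our standing assumption on the random element $X$ of $C(S)$ is that, for every $\delta>0$,
$$
t\,\mathrm{pr}(T_tX\in\cdot\,,\ \|T_tX\|>\delta)\longrightarrow\nu(\cdot\cap\{f:\|f\|>\delta\})\quad\text{weakly as }t\to\infty. \tag{3}
$$
This is the usual measure form of the condition that the normalized maxima of $X$ converge in $C(S)$ to $h_\xi(Z)$; see de Haan and Lin (2001) and Ferreira and de Haan (2014, equation (1.1) and Theorem 3.1). Up to an affine change of normalization, it is also the starting point of the proof in Engelke et al. (2019). The truncation at $t$ only keeps $T_tg$ finite.

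### 2.2 Univariate limiting distributions

Let $K\subset S$ be closed and nonempty, and put $\gamma=\max_K\xi$. Let $\ell:C(K)\to\mathbb R$ be Borel and positively homogeneous. We apply $\ell$ to functions on $S$ by restriction, and call it monotone if $g\le g'$ implies $\ell(g)\le\ell(g')$. We consider three types of functionals, each with a scale $c_t>0$ and a homogeneous map $\Psi_t$.

**Type (a): linear functionals.** Here $\ell(g)=\int g\,\mathrm d\mu$ for a finite positive measure $\mu$ with support $K$. Nothing is assumed about the margins. We set
$$
c_t=\ell(a_t),\qquad \mathrm d\mu_t=\frac{a_t\,\mathrm d\mu}{c_t},\qquad \Psi_t(w)=\left(\int w^\gamma\,\mathrm d\mu_t\right)^{1/\gamma}, \tag{4}
$$
where the last expression means $\exp\int\log w\,\mathrm d\mu_t$ if $\gamma=0$.

**Type (b): monotone functionals.** Here $\ell$ is monotone, $\ell(b_t)\ne0$ for large $t$, and $\xi\equiv\gamma$ on $K$. Moreover, there are nonzero numbers $\rho_t\to\gamma$ such that
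$$
\sup_{s\in K}\left|\frac{a_t(s)}{\rho_tb_t(s)}-1\right|\to0. \tag{5}
$$
No continuity or differentiability of $\ell$ is assumed. We set
$$
c_t=\rho_t\ell(b_t),\qquad \Psi_t(w)=\left\{\frac{\ell(b_tw^{\rho_t})}{\ell(b_t)}\right\}^{1/\rho_t}. \tag{6}
$$

**Type (c): Lipschitz functionals of heavy-tailed processes.** Here $X\ge0$ and $\gamma>0$, but $\xi$ may vary and $\ell$ need not be monotone. There is a norm $N$ on $C(K)$, with $N(g)\le N(g')$ whenever $|g|\le|g'|$, such that
$$
|\ell(g)-\ell(g')|\le N(g-g'),\qquad \liminf_{t\to\infty}\ell(a_t)/N(a_t)>0.
$$
Examples are the supremum and all $L^p$ norms. We set
$$
c_t=\ell(a_t),\qquad \Psi_t(w)=\left\{\frac{\ell(a_tw^\gamma)}{\ell(a_t)}\right\}_+^{1/\gamma}. \tag{7}
$$

By Lemma 1 in Appendix A, condition (5) holds in each of the following cases:

- $\xi$ is a positive constant;
- $\xi$ is a negative constant and all upper endpoints are zero;
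- $\xi\equiv0$, the margins are unbounded above, and $a_t/\alpha_t\to A>0$ uniformly for some numbers $\alpha_t$.

For types (a) and (b), $\Psi_t$ is first defined for $w>0$ on $K$, where it is monotone and satisfies $\min_Kw\le\Psi_t(w)\le\max_Kw$. We extend it by $\Psi_t(w)=\lim_{\varepsilon\downarrow0}\Psi_t(w+\varepsilon)$. For these two types we use the condition
$$
\lim_{\varepsilon\downarrow0}\limsup_{t\to\infty}\Psi_t(W+\varepsilon)=0\quad\text{almost surely on the event }\{\min\nolimits_KW=0\}. \tag{8}
$$
It is void if $W$ is strictly positive on $K$.

We call $\ell$ *admissible* if it is of type (c), or of type (a) or (b) and satisfies (8). If $X\ge0$ and $\gamma>0$, a functional of type (a) is also of type (c), with the same $c_t$ and $\Psi_t$, so (8) is then not needed.

**Theorem 1.** *Assume (3), let $\ell$ be admissible, and put $\theta_t=E\Psi_t(W)$. Then (1) holds for every $x$ with $1+\gamma x>0$. If $\liminf_t\theta_t>0$, then $\ell(X)$ is in the max-domain of attraction with index $\gamma$, and*
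$$
t\,\mathrm{pr}\{\ell(X)>\ell(b_t)+c_th_\gamma(\theta_t)+c_t\theta_t^\gamma x\}\to(1+\gamma x)^{-1/\gamma}.
$$
*For types (a) and (b) we have $\theta_t\ge E\min_KW$. In particular, if $W$ is strictly positive, every positive linear aggregate of $X$ is in a max-domain of attraction, whatever the margins.*

The number $\theta_t$ is the $\ell$-extremal coefficient at level $t$. If it tends to zero, (1) only says that the probability is $o(1/t)$.

*Remark 1.* Suppose that $\xi$ is constant and $a_t/\alpha_t\to A>0$ uniformly, as in Engelke et al. (2019).

- For $\xi>0$ and $X\ge0$, a homogeneous and uniformly continuous $\ell$ is Lipschitz. It is therefore of type (c) if $\ell(A)>0$, and $\Psi_t(w)\to\{\ell(Aw^\xi)/\ell(A)\}_+^{1/\xi}$.
- For $\xi=0$, a positive linear $\ell$ is of type (a), and $\Psi_t(w)\to\exp\{\ell(A\log w)/\ell(A)\}$.
- For $\xi<0$ and upper endpoints zero, a monotone $\ell$ with $\ell(-A)<0$ is of type (b), and $\Psi_t(w)\to\{\ell(-Aw^\xi)/\ell(-A)\}^{1/\xi}$.

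These limits give their formulas, with the signs in the last case made explicit.

*Remark 2.* For $\xi\le0$ their statement does not mention monotonicity, but it cannot hold without some such condition. Take $S=\{1,2\}$ and $\ell(g)=2g(1)-g(2)$. Let $X$ equal $(R,R)$ or $(2R/3,0)$ with probability $1/2$ each, where $R$ is standard exponential. Then (3) holds with $\xi=0$, $a_t=1$, $b_t=\log(t/2)$ and $W\equiv1$. However, $\ell(X)=4R/3$ with probability $1/2$, so $t\,\mathrm{pr}\{\ell(X)>\ell(b_t)+x\}\to\infty$. For $\xi=-1$, let $X$ equal $(-e^{-R},-e^{-R})$ or $(-1,-3)$; then $\ell(X)=1$ with probability $1/2$.

*Example 1.* Let $Z$ be a Brown–Resnick process (Kabluchko et al., 2009), so that $W=\exp\{G-\mathrm{var}(G)/2\}$ for a continuous centered Gaussian process $G$ with variogram $\Gamma(s,s')=\mathrm{var}\{G(s)-G(s')\}$. For type (a) with $\gamma=0$,
$$
\log\theta_t=-\frac14\iint\Gamma(s,s')\,\mu_t(\mathrm ds)\,\mu_t(\mathrm ds'). \tag{9}
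$$
Suppose that $X=Y^\kappa$, where $Y$ has standard exponential margins and $\kappa\in C(S)$ is positive. These are Weibull distributions with spatially varying shape. Then $\xi\equiv0$ and $a_t=\kappa(\log t)^{\kappa-1}$, which does not factorize unless $\kappa$ is constant. Theorem 1 applies with $\mathrm d\mu_t\propto\kappa(\log t)^\kappa\,\mathrm d\mu$.

If instead $S$ has two points and $a_t(1)/a_t(2)=\exp(\sin\log\log t)$, then (9) shows that $\theta_t$ need not converge.

*Example 2.* Let $\xi\equiv0$, $W>0$, $a_t=A\alpha_t$ and $b_t=A\beta_t+B$ with $\beta_t\to\infty$. Then (5) holds with $\rho_t=\alpha_t/\beta_t$. For $\ell(g)=(\int g_+^p\,\mathrm d\mu)^{1/p}$, which for $p=2$ measures the energy of a wind field, (6) gives
$$
\theta_t\to E\exp\left(\frac{\int A^p\log W\,\mathrm d\mu}{\int A^p\,\mathrm d\mu}\right).
$$
Now let $A\equiv1$ and $B\equiv0$, and let $\ell$ be monotone with $\ell(g+c)=\ell(g)+c$ for constants $c$. This covers the spatial minimum, maximum and quantiles. Since $b_tw^{\rho_t}=\beta_t+\alpha_t\{\log w+o(1)\}$, we obtain $\theta_t\to E\exp\ell(\log W)$.

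### 2.3 Multivariate limiting distributions

Now consider functionals $\ell_1,\dots,\ell_L$, with associated $K_j$, $\gamma_j$, $c_{j,t}$ and $\Psi_{j,t}$. They may have different types and different indices.

**Theorem 2.** *Assume (3) and let $\ell_1,\dots,\ell_L$ be admissible. If $1+\gamma_jx_j>0$ for all $j$, then, as $t\to\infty$,*
$$
t\,\mathrm{pr}\left\{\exists j:\ \frac{\ell_j(X)-\ell_j(b_t)}{c_{j,t}}>x_j\right\}-E\left\{\bigvee_{j=1}^L\frac{\Psi_{j,t}(W)}{(1+\gamma_jx_j)^{1/\gamma_j}}\right\}\longrightarrow0. \tag{10}
$$

If each $\Psi_{j,t}(W)$ converges in probability to a limit $\Psi_j$ with positive mean, the aggregated vector is thus in a multivariate max-domain of attraction with spectral vector $(\Psi_j/E\Psi_j)_{j\le L}$.

*Example 3.* Let the $\ell_j$ be averages over grid cells $K_j$, and let $W>0$. Suppose that $\xi$ has a unique maximizer $s_j$ in each cell. By (B2) below, $\mu_{j,t}$ converges to the point mass at $s_j$, so $\Psi_{j,t}(W)\to W(s_j)$. All $\ell$-extremal coefficients tend to one, and the cell averages have the limiting dependence of $(Z(s_1),\dots,Z(s_L))$. Downscaling based on this limit can therefore recover the dependence at these $L$ points only.

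*Example 4.* In the Brown–Resnick case with linear $\ell_j$ and all $\gamma_j=0$, the vector $\{\log\Psi_{j,t}(W)\}_j$ is Gaussian. The expectation in (10) is then a Hüsler–Reiss exponent function with parameter matrix
$$
-\frac12\iint\Gamma(s,s')\,(\mu_{j,t}-\mu_{k,t})(\mathrm ds)\,(\mu_{j,t}-\mu_{k,t})(\mathrm ds'),\qquad j,k\le L.
$$
The model that Engelke et al. (2019) use for downscaling thus remains valid without factorization, once its weights are allowed to depend on the level.

## 3 Sharpness of the conditions

### 3.1 The margins

The maximum of two independent variables in the Gumbel domain can leave that domain (Resnick, 1971), so some condition on the margins is to be expected for nonlinear functionals. The next result shows that (5) is the exact one.

**Theorem 3.** *Assume (3). Let $X$ and $W$ be strictly positive, and suppose that $W$ is not almost surely a constant function. The following are equivalent.*

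*(i) For every monotone, positively homogeneous Borel functional $\ell$ on $C(S)$ with $\ell(1)>0$, the variable $\ell(X)$ is in some max-domain of attraction.*

*(ii) The index $\xi$ is a nonnegative constant, and*
$$
\sup_{s,s'\in S}\frac{a_t(s)/b_t(s)}{a_t(s')/b_t(s')}\to1 .
$$

For the Weibull margins of Example 1 we have $a_t/b_t=\kappa/\log t$. If $\kappa$ is not constant and $W$ is as in Theorem 3, then all averages are in the Gumbel domain, while some monotone homogeneous aggregate is in no max-domain of attraction.

### 3.2 Zeros of the spectral functions

Fix $W$, a number $\gamma\le0$, a strictly positive $A\in C(S)$ and a functional $\ell$ of type (a). Let $\mathcal D$ be the class of processes that satisfy (3) with this $W$, with $\xi\equiv\gamma$, and with $a_t/\alpha_t\to A$ uniformly for some numbers $\alpha_t$. Put $\mathrm d\bar\mu=A\,\mathrm d\mu/\ell(A)$ and
$$
\Psi(w)=H_\gamma\left\{\int h_\gamma(w)\,\mathrm d\bar\mu\right\},\qquad \theta^+=E\Psi(W),\qquad \theta^-=E\left[\Psi(W)1\{\min\nolimits_KW>0\}\right],
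$$
where $h_\gamma(0)=-\infty$ and $H_\gamma(-\infty)=0$. The constant $\theta^+$ is the usual $\ell$-extremal coefficient.

**Theorem 4.** *For $X\in\mathcal D$ and $1+\gamma x>0$, every limit point of*
$$
(1+\gamma x)^{1/\gamma}\;t\,\mathrm{pr}\left\{\frac{\ell(X)-\ell(b_t)}{\ell(a_t)}>x\right\} \tag{11}
$$
*lies in $[\theta^-,\theta^+]$. Every number in this interval is the limit of (11), for all such $x$, for some $X\in\mathcal D$. Consequently, (11) tends to $\theta^+$ for all $X\in\mathcal D$ if and only if*
$$
\int h_\gamma(W)\,\mathrm d\mu=-\infty\quad\text{almost surely on }\{\min\nolimits_KW=0\}.
$$
*On $\mathcal D$ this condition is equivalent to (8).*

*Example 5.* The models of Schlather (2002) and Opitz (2013) have $W\propto G_+^\kappa$, where $\kappa>0$ and $G$ is a continuous centered Gaussian process with unit variances. The extrema of such a process over a compact set have continuous distributions (Ylvisaker, 1968). Almost surely on $\{\min_KW=0\}$, we thus have $\min_KG<0$, so that $W$ vanishes on a set of positive $\mu$-measure. Hence (8) holds on $\mathcal D$.

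In contrast, let $S$ be a circle with uniform measure $\mu$, and let $W(s)\propto\mathrm{dist}(s,U)^\kappa$, with $U$ uniform and $\kappa|\gamma|<1$. Then $\theta^-=0<\theta^+$, and the max-stable limit does not determine the tail of the average.

## Appendix A: Auxiliary results

### A.1 The normalizing functions

**Lemma 1.** *Under (3) the following hold as $t\to\infty$.*

*(i) Uniformly on $S$ and locally uniformly in $y>0$, $(b_{ty}-b_t)/a_t\to h_\xi(y)$ and $a_{ty}/a_t\to y^\xi$.*

*(ii) Uniformly on $S$, $a_t=t^{\xi+o(1)}$ and $|b_t|\le t^{\xi_++o(1)}$.*

*(iii) For each $\eta>0$, $b_t/a_t\to1/\xi$ uniformly on $\{\xi\ge\eta\}$. The same holds on $S$ if $\xi$ is a negative constant and all upper endpoints are zero.*

*(iv) If $X\ge0$, then $\liminf_t\min_SQ_tf/a_t>0$ for every strictly positive $f\in C(S)$, and $a_t/b_t\to0$ uniformly on $\{\xi\le0\}$.*

*(v) If $\xi\equiv0$, the margins are unbounded above and $a_t/\alpha_t\to A>0$ uniformly, then (5) holds on $S$ with $\rho_t\to0$.*

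*Proof.* Let $U_t(s)=\inf[u:\mathrm{pr}\{X(s)>u\}\le1/t]$. If $t_n\to\infty$, $s_n\to s$ and $z>0$, then (3) and the extended continuous mapping theorem give $t_n\mathrm{pr}\{T_{t_n}X(s_n)>z\}\to1/z$. Inverting this relation and using compactness, we get
$$
(U_{ty}-b_t)/a_t\to h_\xi(y), \tag{A1}
$$
uniformly on $S$ and locally uniformly in $y$. Expand $U_{tyz}$ by (A1) once at level $t$ and once at level $ty$:
$$
b_t+a_t\{h_\xi(yz)+o(1)\}=b_{ty}+a_{ty}\{h_\xi(z)+o(1)\}.
$$
Taking $z=1$ and $z=2$ gives (i). In particular, for large $t_0$, the functions $|\log a_t|$ and $|b_t|$ are bounded uniformly for $t\in[t_0,2t_0]$. Telescoping (i) along $t,t/2,t/4,\dots$ down to this interval gives (ii).

For (iii), put $D_t=b_t-a_t/\xi$. By (i), $D_{2t}-D_t=o(a_t)$ uniformly on $\{|\xi|\ge\eta\}$. On $\{\xi\ge\eta\}$ this gives $|D_{2t}|/a_{2t}\le2^{-\eta/2}\{|D_t|/a_t+o(1)\}$, and iteration yields $D_t/a_t\to0$. In the negative case, $a_t\to0$ and $U_t\to0$, so $D_t\to0$. Hence $D_t=o(\sum_{k\ge0}a_{2^kt})=o(a_t)$.

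For (iv), $U_{ty}\ge0$ and (A1) give $b_t/a_t\ge-h_\xi(y)-o(1)$ for every $y>0$. The choice $y=\min f/2$ proves the first claim. The second follows on letting $y\downarrow0$, since $h_\xi(y)\le\log y$ where $\xi\le0$.

For (v), fix $s_0$ and put $\beta_t=b_t(s_0)/A(s_0)$. As $U_t(s_0)\to\infty$, the argument for (iv) gives $\rho_t:=\alpha_t/\beta_t\to0$, and $\beta_t\to\infty$. By (i), $\beta_{2t}-\beta_t\sim\alpha_t\log2$, and $D_t=b_t/A-\beta_t$ satisfies $D_{2t}-D_t=o(\beta_{2t}-\beta_t)$ uniformly. Telescoping gives $D_t=o(\beta_t)$, which implies (5). ∎

### A.2 From paths to probabilities

Fix a sequence $t_n\to\infty$ and write $T_n,Q_n,a_n,b_n$ for the quantities at level $t_n$. Let $\mathcal X=C_+(S)$ if $X\ge0$, and $\mathcal X=C(S)$ otherwise. Let $B_n\subset C(S)$ be Borel sets. Let $\Phi_n:C_+(S)\to[0,\infty)$ be Borel and positively homogeneous, with $\Phi_n(f)\le C\|f\|$ for a constant $C$.

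We call $\Phi_n$ a *lower gauge* for $B_n$ if, whenever $g_n\in\mathcal X$, $T_ng_n\to f\ne0$ and $\eta>0$, we have for all large $n$
$$
\Phi_n(f)>1+\eta\ \Longrightarrow\ g_n\in B_n.
$$
We call it an *upper gauge* if, in the same situation, for all large $n$
$$
g_n\in B_n\ \Longrightarrow\ \Phi_n(f)>1-\eta,
$$
and if there is also a $\delta>0$ such that $\|T_ng\|>\delta$ for all $g\in B_n\cap\mathcal X$ and all large $n$. A finite maximum of lower (upper) gauges is a lower (upper) gauge for the union of the sets.

**Lemma 2.** *For a lower gauge, $t_n\mathrm{pr}(X\in B_n)\ge E\Phi_n(W)-o(1)$. For an upper gauge, $t_n\mathrm{pr}(X\in B_n)\le E\Phi_n(W)+o(1)$.*

*Proof.* Take $\delta\le1/(2C)$, small enough for the upper gauge property when that is assumed. Put $m=\nu(\|f\|>\delta)$. By (3), $t_n\mathrm{pr}(\|T_nX\|>\delta)\to m$.

Skorokhod's representation theorem and regular conditional distributions provide random elements $X_n$ and $F$ with $T_nX_n\to F$ almost surely. Here $X_n$ has the law of $X$ given $\|T_nX\|>\delta$, and $F$ has law $\nu(\cdot\cap\{\|f\|>\delta\})/m$. For $y\ge1/2$ we have $\{\Phi_n>y\}\subset\{\|f\|>\delta\}$, so by (2)
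$$
m\,\mathrm{pr}\{\Phi_n(F)>y\}=\nu(\Phi_n>y)=E\Phi_n(W)/y.
$$
Let $0<\eta<1/2$. For a lower gauge, the indicator of $\{\Phi_n(F)>1+\eta,\ X_n\notin B_n\}$ tends to zero almost surely. Therefore
$$
t_n\mathrm{pr}(X\in B_n)\ge\{m+o(1)\}\,\mathrm{pr}(X_n\in B_n)\ge E\Phi_n(W)/(1+\eta)-o(1).
$$
For an upper gauge, the first inequality is an equality, and the indicator of $\{X_n\in B_n,\ \Phi_n(F)\le1-\eta\}$ tends to zero. This gives the upper bound $E\Phi_n(W)/(1-\eta)+o(1)$. Let $\eta\downarrow0$. ∎

**Lemma 3.** *Suppose that $g\in B_n$ and $g'\ge g$ on $K$ imply $g'\in B_n$. Let $\Phi_n$ be positive, monotone and positively homogeneous on the strictly positive functions in $C(K)$, with $\sup_n\Phi_n(1)<\infty$. Suppose that, for every strictly positive $f\in C(S)$ and every $\eta>0$, we have for all large $n$*
$$
\Phi_n(f)>1+\eta\ \Longrightarrow\ Q_nf\in B_n\ \Longrightarrow\ \Phi_n(f)>1-\eta. \tag{A2}
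$$
*Then $\Phi_n(f)1\{\min_Kf>0\}$ is a lower gauge, and $\Phi_n(f+\varepsilon\|f\|)$ is an upper gauge for every $\varepsilon>0$. If $W$ is strictly positive, then $t_n\mathrm{pr}(X\in B_n)-E\Phi_n(W)\to0$.*

*Proof.* Let $T_ng_n\to f\ne0$. Suppose first that $\min_Kf>0$, and put $\tilde f=\max(f,\min_Kf)$. Choose $\lambda<1$ with $\lambda(1+\eta)>1+\eta/2$. Eventually $T_ng_n\ge\lambda\tilde f$ on $K$, and hence $g_n\ge Q_n(\lambda\tilde f)$ on $K$. The first implication in (A2), applied to $\lambda\tilde f$, gives the lower gauge property.

For any $f\neq0$, eventually $T_ng_n\le f+\varepsilon\|f\|<t_n$, and hence $g_n\le Q_n(f+\varepsilon\|f\|)$. The second implication in (A2) now applies. Next choose $\delta$ with $\delta\sup_n\Phi_n(1)\le1/2$. Then $Q_n\delta\notin B_n$ for large $n$, and $\|T_ng\|\le\delta$ implies $g\le Q_n\delta$, so $g\notin B_n$. This gives the upper gauge property.

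Finally, if $\min_KW>0$ and $\varepsilon\le1$, monotonicity and homogeneity give
$$
0\le\Phi_n(W+\varepsilon\|W\|)-\Phi_n(W)\le\Phi_n(1)\|W\|\min\left(2,\frac{\varepsilon\|W\|}{\min_KW}\right). \tag{A3}
$$
The last claim follows from Lemma 2 and dominated convergence as $\varepsilon\downarrow0$. ∎

## Appendix B: Proofs of Theorems 1 and 2

It suffices to prove (10) along an arbitrary sequence $t_n\to\infty$. We first consider a single functional. Fix $x$ with $y=H_\gamma(x)\in(0,\infty)$, and let $B_n=\{g:\ell(g)-\ell(b_n)>c_nx\}$.

*Step 1: types (a) and (b).* We claim that, for strictly positive $f$,
$$
\{\ell(Q_tf)-\ell(b_t)\}/c_t=h_\gamma\{\Psi_t(f)\}+o(1). \tag{B1}
$$
For type (a), the left side equals $\int h_\xi(f)\,\mathrm d\mu_t$. The set $\{\xi>\gamma-\eta/2\}$ has positive $\mu$-measure because $K$ is the support of $\mu$. By Lemma 1(ii), for every $\eta>0$,
$$
\mu_t(\xi\le\gamma-\eta)\le\frac{t^{\gamma-\eta+o(1)}\,\mu(K)}{t^{\gamma-\eta/2-o(1)}\,\mu(\xi>\gamma-\eta/2)}\to0. \tag{B2}
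$$
The function $h_\xi(f)-h_\gamma(f)$ is bounded, and it is uniformly small on $K\cap\{\xi>\gamma-\eta\}$ for small $\eta$. Hence $\int h_\xi(f)\,\mathrm d\mu_t=\int h_\gamma(f)\,\mathrm d\mu_t+o(1)$, which is (B1).

For type (b), put $f_t=H_{\rho_t}\{h_\gamma(f)\,a_t/(\rho_tb_t)\}$ on $K$. By (5) and the joint continuity of $H$, we have $f_t\to f$ uniformly on $K$. For large $t$, $Q_tf=b_tf_t^{\rho_t}$ on $K$, so the left side of (B1) equals $h_{\rho_t}\{\Psi_t(f_t)\}$. Since $\Psi_t$ is monotone and homogeneous, $\Psi_t(f_t)/\Psi_t(f)\to1$. As $\Psi_t(f)$ stays in the interval $[\min_Kf,\max_Kf]$ and $\rho_t\to\gamma$, (B1) follows.

For both types, (B1) implies (A2) with $\Phi_n=\Psi_n/y$. By Lemma 3, the maps
$$
\Psi_n^-(f)=\Psi_n(f)1\{\min\nolimits_Kf>0\},\qquad\Psi_n^\varepsilon(f)=\Psi_n(f+\varepsilon\|f\|),
$$
divided by $y$, are a lower and an upper gauge for $B_n$. This step does not use (8).

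*Step 2: type (c).* We claim that $g_n\ge0$ and $T_ng_n\to f$ imply
$$
N(g_n-a_nf^\gamma/\gamma)=o\{N(a_n)\}. \tag{B3}
$$
Let $0<\eta<\gamma$ and $K_\eta=K\cap\{\xi\ge\gamma-\eta\}$. On $K_\eta$, for large $n$, Lemma 1(iii) and $g_n\ge0$ give, uniformly,
$$
(T_ng_n)^\xi=\{\xi g_n/a_n+o(1)\}_+=\xi g_n/a_n+o(1).
$$
Hence $|g_n/a_n-f^\gamma/\gamma|\le\omega(\eta)+o(1)$ on $K_\eta$, where $\omega(\eta)=\max_{K_\eta}|f^\xi/\xi-f^\gamma/\gamma|$ tends to zero with $\eta$.

On $K\setminus K_\eta$ we use $0\le g_n\le Q_n(\|f\|+1)$. By Lemma 1(ii), both $g_n$ and $a_n$ are at most $t_n^{\gamma-\eta+o(1)}$ there. Therefore
$$
N(g_n-a_nf^\gamma/\gamma)\le\{\omega(\eta)+o(1)\}N(a_n)+t_n^{\gamma-\eta+o(1)}N(1).
$$
The function $\chi=\min\{1,(\xi-\gamma+\eta/2)_+\}$ is a nonzero element of $C(K)$, and $N(a_n)\ge t_n^{\gamma-\eta/2-o(1)}N(\chi)$. Dividing by $N(a_n)$ and letting $n\to\infty$ and then $\eta\downarrow0$ proves (B3).

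By Lemma 1(iv), (B3) applies in particular to $g_n=Q_n\delta$ for each constant $\delta>0$, including $b_n=Q_n1$. Since $N(a_n)=O(c_n)$, the Lipschitz property gives
$$
\frac{\ell(b_n)}{c_n}\to\frac1\gamma,\qquad\frac{\ell(g_n)-\ell(b_n)}{c_n}=\frac1\gamma\left\{\frac{\ell(a_nf^\gamma)}{c_n}-1\right\}+o(1).
$$
This yields both gauge implications for $\Psi_n/y$, and $\Psi_n(f)\le C\|f\|$ because $\ell(a_nf^\gamma)\le N(a_n)\|f\|^\gamma$.

If $g\ge0$ and $\|T_ng\|\le\delta$, then
$$
\ell(g)\le N(g)\le N(Q_n\delta)=\{\delta^\gamma/\gamma+o(1)\}N(a_n).
$$
For small $\delta$ this is eventually below $\ell(b_n)+c_nx=\{y^\gamma/\gamma+o(1)\}c_n$. Thus $\Psi_n/y$ is both a lower and an upper gauge. For this type we set $\Psi_n^-=\Psi_n^\varepsilon=\Psi_n$.

*Step 3: the joint tail.* Put $y_j=H_{\gamma_j}(x_j)$. By Lemma 2, both terms in (10) lie between
$$
E\bigvee_j\Psi_{j,n}^-(W)/y_j-o(1)\qquad\text{and}\qquad E\bigvee_j\Psi_{j,n}^\varepsilon(W)/y_j+o(1).
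$$
The two expectations differ by at most $\sum_jy_j^{-1}E\{\Psi_{j,n}^\varepsilon(W)-\Psi_{j,n}^-(W)\}$. For $\varepsilon\le1$, each integrand is at most $2\|W\|$. Its upper limit in $n$ tends to zero almost surely as $\varepsilon\downarrow0$. This follows from (A3) on $\{\min_{K_j}W>0\}$ and from (8) on the complement. Fatou's lemma and dominated convergence prove Theorem 2.

The case $L=1$ is (1). The coefficients $\theta_t$ are bounded. Along any sequence on which they converge, the convergence in (1) is locally uniform in $x$, by monotonicity. If $\liminf_t\theta_t>0$, we may therefore replace $x$ by
$$
h_\gamma\{\theta_tH_\gamma(x)\}=h_\gamma(\theta_t)+\theta_t^\gamma x .
$$
This gives the second assertion of Theorem 1. The third follows from $\Psi_t(w)\ge\min_Kw$. ∎

## Appendix C: Proof of Theorem 3

Put $r_t=a_t/b_t$. By Lemma 1(iv), $r_t$ is positive and uniformly bounded for large $t$. If (ii) holds, then Lemma 1(iii) or (iv) gives (5) with $\rho_t=r_t(s_0)$, and (i) follows from Theorem 1.

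Suppose now that (ii) fails. If $\xi$ were a positive constant, (ii) would hold by Lemma 1(iii). So either $\xi$ is nonconstant with a positive maximum, or $\xi\le0$ everywhere. In each case we construct a functional that violates (i).

Call $\varphi:C(S)\to\mathbb R$ *topical* if it is monotone and $\varphi(v+c)=\varphi(v)+c$ for constants $c$. Such maps are 1-Lipschitz (Crandall and Tartar, 1980). Each defines a functional as in (i), by $\ell(g)=\exp\varphi(\log g)$ for strictly positive $g$ and $\ell(g)=0$ otherwise.

We use the following form of convergence of types. Suppose that $\ell(X)$ is in the max-domain of attraction with index $\gamma$, and that $t_k\mathrm{pr}\{\ell(X)>u_k+u_k'x\}\to V(x)\in(0,\infty)$ for $x$ in an interval $I$. Then
$$
x\mapsto h_\gamma\{1/V(x)\}\ \text{ is affine on }I. \tag{C1}
$$
Indeed, if $\alpha_t,\beta_t$ are normalizing constants for $\ell(X)$, monotonicity forces $(u_k+u'_kx-\beta_{t_k})/\alpha_{t_k}\to h_\gamma\{1/V(x)\}$. In particular, if $V=1/H_{\gamma'}$ on an interval, then $\gamma=\gamma'$, because $h_\gamma\circ H_{\gamma'}$ has derivative $H_{\gamma'}^{\gamma-\gamma'}$.

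### C.1 Nonconstant index with positive maximum

Choose $s_1,s_2$ with $\xi(s_1)>\max\{\xi(s_2),0\}$. By Lemma 1(ii) and (iii), $d_t=\log\{b_t(s_1)/b_t(s_2)\}\to\infty$. Choose $t_k\to\infty$ so that the intervals $I_k=[d_{t_k}-k,d_{t_k}+k]$ are disjoint and move to the right. Let $\chi(u)$ be the Lebesgue measure of $(-\infty,u]\cap\bigcup_{k\text{ odd}}I_k$. Since $\chi$ has slopes in $[0,1]$, the map
$$
\varphi(v)=v(s_2)+\chi\{v(s_1)-v(s_2)\}
$$
is topical.

Fix a strictly positive $f$. By Lemma 1(iv), $Q_tf/b_t=1+r_th_\xi(f)$ is bounded above. It is also bounded away from zero, because it equals $z/\{z-h_\xi(f)\}$ with $z=Q_tf/a_t$ bounded away from zero. Hence, for large $k$,
$$
\ell(Q_kf)=C_k\,Q_kf(s_i),
$$
where $i=1$ for odd $k$, $i=2$ for even $k$, and $C_k>0$ does not depend on $f$.

Along each parity, apply Lemma 3 to $B_k=\{g:\ell(g)>C_k(b_k+a_kx)(s_i)\}$ and $\Phi(f)=f(s_i)/H_{\xi(s_i)}(x)$. This gives the limits $V=1/H_{\xi(s_1)}$ and $V=1/H_{\xi(s_2)}$. By (C1), $\ell(X)$ is in no max-domain of attraction.

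### C.2 Nonpositive index

Now $\|r_t\|\to0$ by Lemma 1(iv). We prescribe $\varphi$ on a sequence of shrinking balls, as in the familiar constructions of nondifferentiable Lipschitz functions.

Given $t_k\to\infty$, put $v_k=\log b_k$ and $\varepsilon_k=\|r_k\|^{1/2}$. Pass to a subsequence such that
$$
2\sum_{i>k}\varepsilon_i\le k^{-1}\min\nolimits_Sr_k\qquad\text{for all }k.
$$
Let $\psi_k$ be any topical maps with $\psi_k(0)=0$. Starting from $\varphi_0(v)=\max_Sv$, define $m_k=\varphi_{k-1}(v_k)$ and
$$
\varphi_k(v)=\mathrm{median}\{\varphi_{k-1}(v)-2\varepsilon_k,\ \ m_k+\psi_k(v-v_k),\ \ \varphi_{k-1}(v)+2\varepsilon_k\}.
$$
Each $\varphi_k$ is topical, and $|\varphi_k-\varphi_{k-1}|\le2\varepsilon_k$. By the Lipschitz property, the median is the middle entry when $\|v-v_k\|\le\varepsilon_k$. Thus $\varphi_k$ converges uniformly to a topical $\varphi$ with
$$
|\varphi(v_k+v)-m_k-\psi_k(v)|\le k^{-1}\min\nolimits_Sr_k\qquad(\|v\|\le\varepsilon_k).
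$$
For strictly positive $f$, the function $v_k^f=\log(Q_kf/b_k)$ equals $r_k\{h_\xi(f)+o(1)\}$ uniformly, so its norm is eventually at most $\varepsilon_k$. Let $\sigma_k=r_k(s_k)$ for some points $s_k$. Along any subsequence, we conclude that
$$
\psi_k(v_k^f)/\sigma_k\to G(f)\in\mathbb R\quad\Longrightarrow\quad\{e^{-m_k}\ell(Q_kf)-1\}/\sigma_k\to G(f). \tag{C2}
$$
We apply Lemma 3 to $B_k=\{g:\ell(g)>e^{m_k}(1+\sigma_kx)\}$.

*Nonconstant $\xi$.* Let $s_k$ alternate between two points with different indices, and put $\psi_k(v)=v(s_k)$. As in Section C.1, we obtain two limits $V$ that are incompatible with (C1).

*Constant $\xi\le0$.* Write $h=h_\xi$ and $H=H_\xi$. We choose $t_k$ and points $s_k\to s$, $s_k'\to s'$ with $r_k(s_k')/r_k(s_k)\to\lambda\in[0,1]$, as follows.

- If $\xi=0$, the failure of (ii) and compactness allow us to take $\lambda<1$. We put $d=0$.
- If $\xi<0$, we take fixed points $s,s'$ with $\mathrm{pr}\{W(s)\ne W(s')\}>0$, labeled so that $\lambda\le1$ along a subsequence. We put $d=-1/\xi$.

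Let $q=(1+\lambda)/2$, and let $M(f)$ be the power mean defined by
$$
h\{M(f)\}=[h\{f(s)\}+\lambda h\{f(s')\}]/(1+\lambda).
$$
With $\psi_k(v)=\max[v(s_k),\{v(s_k)+v(s_k')\}/2-d\sigma_k]$, relation (C2) holds with
$$
G(f)=\max[h\{f(s)\},\ qh\{M(f)\}-d].
$$
For $x\in I=\{x:H(x)<\infty\}$, put
$$
\Phi(f)=\max\left[\frac{f(s)}{H(x)},\ \frac{M(f)}{H\{(x+d)/q\}}\right].
$$
Then $G(f)-x$ and $\Phi(f)-1$ have the same sign, so (A2) holds. Lemma 3 gives the limit $V(x)=E\Phi(W)$. Suppose that (C1) holds for some $\gamma$.

If $\xi=0$, then $I=\mathbb R$. A nonconstant affine function maps $\mathbb R$ onto $\mathbb R$, which forces $\gamma=0$. Hence $\log V$ is affine. But $e^xV(x)\to1$ as $x\to\infty$, while $e^{x/q}V(x)\to EM(W)>0$ as $x\to-\infty$. Since $q<1$, this is impossible.

If $\xi<0$, then $I=(-\infty,d)$. For $0\le x<d$ we have $H\{(x+d)/q\}=\infty$, so $V=1/H$ there. By (C1), $\gamma=\xi$ and $V=1/H$ on all of $I$. Since $EW(s)=1$, it follows for each $x\in I$ that
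$$
M(W)/H\{(x+d)/q\}\le W(s)/H(x)\quad\text{almost surely.}
$$
Letting $x\to-\infty$ gives $q^{1/\xi}M(W)\le W(s)$. Raising this to the negative power $\xi$ yields $\lambda W(s')^\xi\ge W(s)^\xi$. As $\lambda\le1$, we get $W(s')\le W(s)$ almost surely. Both variables have mean one, so they are almost surely equal. This contradicts the choice of $s$ and $s'$. ∎

## Appendix D: Proof of Theorem 4

For $X\in\mathcal D$, the density of $\mu_t$ with respect to $\bar\mu$ tends to one uniformly. Hence $\Psi_t(w)\to\Psi(w)$ whenever $\min_Kw>0$. By Step 1 of Appendix B, Lemma 2 and dominated convergence, all limit points of (11) lie between $\theta^-$ and $E\Psi(W+\varepsilon\|W\|)$. The latter decreases to $\theta^+$ as $\varepsilon\downarrow0$. The same convergence shows that (8) means $\Psi(W)=0$ almost surely on $\{\min_KW=0\}$, that is, $\theta^-=\theta^+$.

It remains to attain $(1-p)\theta^++p\theta^-$ for each $p\in[0,1]$. Put $m=E\|W\|\ge1$, and take the following independent random elements:

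- $V$ has the law of $W/\|W\|$ under the probability measure $\|W\|\,\mathrm{d\,pr}/m$;
- $R$ satisfies $\mathrm{pr}(R>r)=m/r$ for $r\ge m$;
- $J$ is Bernoulli with $\mathrm{pr}(J=1)=p$.

Put $\varepsilon(r,v)=0$ if $\min_Kv>0$, and otherwise
$$
\varepsilon(r,v)=\min\{\varepsilon\ge0:\ \bar\mu(v\le\varepsilon)\ge(1+\log r)^{-1/2}\}.
$$
In the second case $\bar\mu(v\le\varepsilon)>0$ for every $\varepsilon>0$, because $K$ is the support of $\bar\mu$. Thus in both cases $\varepsilon(r,v)\to0$ as $r\to\infty$. Define
$$
Y=\max[1,\ R\{V-J\varepsilon(R,V)\}],\qquad X=Ah_\gamma(Y),\qquad a_t=At^\gamma,\qquad b_t=Ah_\gamma(t).
$$
Then $T_tX=\min(t,Y/t)$ and $Y\le R$.

Fix $\delta>0$. For large $t$, the event $\{R>\delta t\}$ has probability $m/(\delta t)$ and contains $\{\|T_tX\|>\delta\}$. Given this event, we may write $R=\delta tR'$, with $R'$ standard Pareto and independent of $(V,J)$. Then $Y/t\to\delta R'V$ uniformly, almost surely. By (2), the restriction of $\nu$ to $\{\|f\|>\delta\}$ is $m/\delta$ times the law of $\delta R'V$. Hence (3) holds, and $X\in\mathcal D$.

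The normalized aggregate in (11) equals $\Lambda_t=\int h_\gamma(Y/t)\,\mathrm d\bar\mu$. Take $\delta=H_\gamma(x)$. Since $\Lambda_t>x$ implies $R>\delta t$, the expression (11) equals $m\,\mathrm{pr}(\Lambda_t>x\mid R>\delta t)$.

On the event $\Omega_0=\{J=1,\ \min_KV=0\}$, we have $Y=1$ on a set of $\bar\mu$-measure at least $(1+\log R)^{-1/2}$. Using $h_\gamma(1/t)\le-\log t$, we get
$$
\Lambda_t\le-\frac{\log t}{\{1+\log(\delta tR')\}^{1/2}}+|h_\gamma(\delta R')|\to-\infty .
$$
Outside $\Omega_0$, we have $Y/t=\max(1/t,\delta R'V)$, so $\Lambda_t\to h_\gamma\{\delta R'\Psi(V)\}$ by monotone convergence. As $R'$ has no atoms and $\Psi(V)\le1$, the expression (11) converges to
$$
m\,\mathrm{pr}\{R'\Psi(V)>1,\ \Omega_0^c\}=m\,E\{\Psi(V)1_{\Omega_0^c}\}=(1-p)\theta^++p\theta^- .\qquad∎
$$

## References

Chen, Y., Cheung, K. C., Ling, H. K., Tang, Q. and Yam, S. C. P. (2026). Asymptotic diversification of value-at-risk with heterogeneous tails. arXiv:2611.41694.

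Coles, S. G. and Tawn, J. A. (1996). Modelling extremes of the areal rainfall process. *J. R. Statist. Soc. B* 58, 329–347.

Crandall, M. G. and Tartar, L. (1980). Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.* 78, 385–390.

de Fondeville, R. and Davison, A. C. (2022). Functional peaks-over-threshold analysis. *J. R. Statist. Soc. B* 84, 1392–1422.

de Haan, L. and Lin, T. (2001). On convergence toward an extreme value distribution in $C[0,1]$. *Ann. Probab.* 29, 467–483.

Dombry, C. and Ribatet, M. (2015). Functional regular variations, Pareto processes and peaks over threshold. *Stat. Interface* 8, 9–17.

Engelke, S., de Fondeville, R. and Oesting, M. (2019). Extremal behaviour of aggregated data with an application to downscaling. *Biometrika* 106, 127–144. arXiv:1712.09816.

Ferreira, A. and de Haan, L. (2014). The generalized Pareto process; with a view towards application and simulation. *Bernoulli* 20, 1717–1737.

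Ferreira, A., de Haan, L. and Zhou, C. (2012). Exceedance probability of the integral of a stochastic process. *J. Multivariate Anal.* 105, 241–257.

Kabluchko, Z., Schlather, M. and de Haan, L. (2009). Stationary max-stable fields associated to negative definite functions. *Ann. Probab.* 37, 2042–2065.

Kortschak, D. and Albrecher, H. (2009). Asymptotic results for the sum of dependent non-identically distributed random variables. *Methodol. Comput. Appl. Probab.* 11, 279–306.

Mitra, A. and Resnick, S. I. (2009). Aggregation of rapidly varying risks and asymptotic independence. *Adv. Appl. Probab.* 41, 797–828.

Opitz, T. (2013). Extremal $t$ processes: elliptical domain of attraction and a spectral representation. *J. Multivariate Anal.* 122, 409–413.

Resnick, S. I. (1971). Products of distribution functions attracted to extreme value laws. *J. Appl. Probab.* 8, 781–793.

Richards, J. and Tawn, J. A. (2022). On the tail behaviour of aggregated random variables. *J. Multivariate Anal.* 192, 105065.

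Schlather, M. (2002). Models for stationary max-stable random fields. *Extremes* 5, 33–44.

Ylvisaker, D. (1968). A note on the absence of tangencies in Gaussian sample paths. *Ann. Math. Statist.* 39, 261–262.
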